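# THE QUERY COMPLEXITY OF REWARD TRANSFER GEOMETRY FROM ACCURATE IRL GRADIENTS, UP TO LOGARITHMIC FACTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The transferability of a reward learned by inverse reinforcement learning (IRL) in two environments is controlled by the second principal angle between their Potential Shaping Spaces. A recent method estimates this angle from IRL gradients. With $S$ states and $A$ actions, it needs at least $S(A-1)$ gradients per environment. We determine, up to powers of $\log S$, how far this number can be reduced. Our setting is tabular entropy-regularized IRL with discount $\gamma\ge1/2$ and a full-support initial distribution. The learner chooses the rewards at which gradients are evaluated and receives each gradient to inverse-polynomial precision. Let $H=\gamma/(1-\gamma)$ and $\varepsilon\le1/100$. Estimating the second angle to accuracy $\varepsilon$ takes $\widetilde\Theta(\min\{S,\,S^{1/4}\sqrt{H/\varepsilon}\})$ gradients. Estimating all angles, or the spaces themselves, takes $\widetilde\Theta(\min\{S,\,S^{1/2}H/\varepsilon\})$. Neither rate depends on $A$. The lower bounds hold for randomized adaptive algorithms with exact gradients. Deterministic algorithms need $\Omega(S)$ gradients.

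## 1 INTRODUCTION

Expert behavior determines a reward only up to potential shaping (Ng et al., 1999; Cao et al., 2021). Experts in two environments can remove this ambiguity, apart from a constant, if the transition laws satisfy a rank condition (Rolland et al., 2022). Schlaginhaufen & Kamgarpour (2024) made the condition quantitative: their transfer bound scales as $1/\sin^2(\theta_2/2)$, where $\theta_2$ is the second principal angle between the two Potential Shaping Spaces (PS Spaces). Related angles appear in active IRL (Villin et al., 2026).

These angles are defined through the transition laws. Anonymous (2026) showed that they can instead be estimated from IRL gradients, which lie in the orthogonal complement of the PS Space. That paper's estimator, DC-TSVD, requires the observed gradients to cover this complement, whose dimension is $S(A-1)$. We know of no smaller upper bound and no lower bound for the problem. Since each gradient costs a forward RL solve, we ask: *How many IRL gradients does the transfer geometry actually require?*

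Our starting point is that a suitably chosen gradient acts as a matrix–vector product with a matrix whose graph is the PS Space. Because transition laws are stochastic, the rows of this matrix have small $\ell_1$ norm, so compressed sensing applies to all of them at once. In the other direction, some MDPs hide a random matrix so well that a gradient at any reward reveals only two products with it. Put $L=H\sqrt S/\varepsilon$. In the model of Section 2, our contributions are the following.

- We prove that the $j$-th angle, for $2\le j\le S/2$, has query complexity $\widetilde\Theta(\min\{S,L,\sqrt{jL}\})$. For fixed $\gamma$ and $\varepsilon$, the transfer angle $\theta_2$ costs $\widetilde\Theta(S^{1/4})$ gradients.
- We prove that recovering the gradient spaces, or all angles, costs $\widetilde\Theta(\min\{S,L\})$ gradients. When $L\le S$, the transfer angle is therefore quadratically cheaper than the spaces that define it.
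- We show that randomization is necessary for any sublinear bound.

Our tools come from the literature on matrix–vector queries. The lower bound uses the hidden-random-matrix method of Braverman et al. (2020); see also Sun et al. (2019). Recent lower bounds cover linear systems (Dereziński et al., 2026), low-rank approximation (Zhang et al., 2026) and matrix games (Wu & Fang, 2026). The upper bounds use Euclidean sections of $\ell_1$ (Kashin, 1977; Garnaev & Gluskin, 1984), randomized range finding (Halko et al., 2011), block Krylov iteration (Musco & Musco, 2015), spectrum slicing (Parlett, 1998) and absolute-value preconditioning (Vecharynski & Knyazev, 2013). Amsel et al. (2025) found a related quadratic gain from two-sided products in structured matrix learning. None of these works treats the nonlinear IRL oracle or angles between PS Spaces.

## 2 PROBLEM FORMULATION AND GRADIENT QUERIES

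**Regularized IRL.** Throughout, $S,A\ge2$, $\gamma\in[1/2,1)$ and $\varepsilon\in(0,1/100]$, and the initial distribution $\nu_0$ has full support. A transition law is a stochastic matrix $P\in\mathbb R^{SA\times S}$, and $(Ev)(s,a)=v(s)$. We use Shannon regularization with temperature one. For a reward $r$, the soft value $v$, optimal policy $\pi$ and occupancy measure $\mu=\mu_P(r)$ are the unique solutions of

$$\log\pi=r+\gamma Pv-Ev,\qquad \mu(s,a)=\nu(s)\pi(a|s),\qquad \nu=(1-\gamma)\nu_0+\gamma P^\top\mu. \tag{1}$$

In particular, $\nu(s)\ge\nu_{\min}:=(1-\gamma)\min_{s'}\nu_0(s')$.

**Transfer Geometry.** The PS Space is $\mathcal U_P=\operatorname{im}(E-\gamma P)$. By (1), differences of occupancy measures lie in the gradient space $\mathcal U_P^\perp$. For two laws $P^0,P^1$, let $0=\theta_1\le\dots\le\theta_S$ be the principal angles between their PS Spaces. We write $\theta_{\max}(\mathcal U,\mathcal U')$ for the largest angle between two spaces of equal dimension. It is unchanged by taking complements. Moreover,

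$$|\theta_i(\mathcal U,\mathcal V)-\theta_i(\mathcal U',\mathcal V)|\le\theta_{\max}(\mathcal U,\mathcal U'). \tag{2}$$

This follows from $\theta_i(\mathcal U,\mathcal V)=\min_{\mathcal T\subseteq\mathcal V,\,\dim\mathcal T=i}\max_{0\ne v\in\mathcal T}\angle(v,\mathcal U)$ and the triangle inequality for angles.

**Gradient Queries.** The gradient of the regularized IRL objective in environment $k\in\{0,1\}$ is

$$g_k(r)=\mu_{P^k}(r)-\mu_k^{\mathcal B},$$

where $\mu^{\mathcal B}_k$ is the demonstrated occupancy. The learner knows $S,A,\gamma,\nu_0$ and the vectors $\mu_k^{\mathcal B}$. It has no other access to the dynamics. A *query* names $k$ and $r$, and returns $g_k(r)$ with a possibly adversarial error of Euclidean norm at most $\zeta$. We count worst-case queries and require success probability $2/3$. Set

$$H=\frac{\gamma}{1-\gamma},\qquad L=\frac{H\sqrt S}{\varepsilon},\qquad \Phi_j=\min\{S,\,L,\,\sqrt{jL}\},\qquad \Lambda=\frac{SA}{\varepsilon\,\nu_{\min}}.$$

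Constants denoted $c$ and $C$ are absolute, $\widetilde\Theta$ hides powers of $\log S$ only, and $\|\cdot\|$ is the Euclidean or spectral norm. Our upper bounds use the following condition.

**Assumption 1 (Accurate Gradients)** *$\zeta\le\Lambda^{-C_0}$ for a sufficiently large absolute constant $C_0$.*

**Remark 1 (Reward Parameterization)** *A gradient in the parameters of a known reward model is a Jacobian transpose times $g_k(r)$. Our lower bounds therefore apply to every such model. Our upper bounds apply to known smooth bijective models with well-conditioned Jacobians, which include all three parameterizations in the experiments of Anonymous (2026).*

## 3 GRADIENTS AS MATRIX–VECTOR PRODUCTS

This section converts gradient queries into linear algebra. The proofs are in Appendix A. Let $F=E/\sqrt A$, which is an isometry, and let $\bar P=E^\top P/A$ be the transition matrix of the uniform policy. Define

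$$K=-\frac{\gamma}{\sqrt A}(P-E\bar P)(I-\gamma\bar P)^{-1}\in\mathbb R^{SA\times S}. \tag{3}$$

**Proposition 1 (Graph Representation)** *We have $\mathcal U_P=\operatorname{im}(F+K)$, $F^\top K=0$ and $K\mathbf 1=0$. Every row of $K$ has $\ell_1$ norm at most $2H/\sqrt A$. In particular, $\|K\|_F\le2H\sqrt S$.*

Querying a small state-only reward reveals a product with $K$. Querying the logarithm of a nearly uniform policy reveals a product with $K^\top$.

**Lemma 1 (Two-Sided Products)** *For each constant $a$, the following holds under Assumption 1 once $C_0$ is large enough. After one query at $r=0$, each product $Kx$ or $K^\top y$ with a unit vector can be computed from one query, with error at most $\eta:=\Lambda^{-a}$.*

## 4 LIMITS OF RECOVERY FROM GRADIENTS

An algorithm may also query large rewards, where the oracle is far from linear. The next result shows that this cannot help in the worst case. The proofs for this section are in Appendix B.

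**Theorem 1 (Gradient Lower Bound)** *There are absolute constants $c>0$ and $S_0$ such that the following holds for $S\ge S_0$ and $2\le j\le S/2$. Every randomized adaptive algorithm that distinguishes $\theta_j=0$ from $\theta_j>2\varepsilon$ makes at least*

$$c\,\Phi_j/\sqrt{\log S}$$

*queries. This holds for every $\nu_0$, even with exact gradients and with $P^0$ known.*

In the hard instance, about $S$ source states feed $2h$ absorbing hubs, with probabilities that encode a hidden $h\times h$ matrix. Many sources share each row of this matrix. That magnifies its effect on the angles without making a query more informative. The known law $P^0$ is built from Haar wavelets and removes the unwanted zero angles.

**Corollary 1 (Complete Geometry)** *For $S\ge S_0$, estimating all angles to accuracy $\varepsilon$ requires $c\min\{S,L\}/\sqrt{\log S}$ queries. So does estimating both PS Spaces, or both gradient spaces, to within $\theta_{\max}\le\varepsilon/2$.*

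**Proposition 2 (Necessity of Randomization)** *A deterministic algorithm that distinguishes $\theta_2=0$ from $\theta_2>2\varepsilon$ makes more than $(S-2)/4$ queries, even with exact gradients.*

## 5 RECOVERY BELOW THE GRADIENT-SPACE DIMENSION

We match Theorem 1 with a three-stage procedure, **Sketch–Deflate–Count**. The proofs are in Appendix C.

1. *Sketch.* Recover every row of $K$ approximately from $q$ shared linear measurements.
2. *Deflate.* Learn the leading singular directions of the residual from $O(q)$ further products.
3. *Count.* Use the resulting approximation as a preconditioner, and locate $\theta_j$ by testing how many angles lie below a threshold.

Each of the first two stages gains a factor of about $\sqrt q$.

**Proposition 3 (Spectral Approximation)** *Under Assumption 1, for $40\le q\le S$, two batches of $O(q)$ queries yield a matrix $\widetilde K$ with $F^\top\widetilde K=0$ such that, with probability at least $0.98$,*

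$$\|K-\widetilde K\|\le\rho_q:=C_1H\sqrt{S\log S}\,/\,q .$$

**Theorem 2 (Recovery of the Spaces)** *Under Assumption 1, $O(\min\{S,L\sqrt{\log S}\})$ queries in two batches determine both PS Spaces and both gradient spaces to within $\theta_{\max}\le\varepsilon/2$. They therefore determine all angles to accuracy $\varepsilon$.*

The estimated gradient space is not the span of the observed gradients. This is why the number of queries can be far below its dimension.

For a single angle, a much coarser approximation suffices. The third stage rests on the following test, where eigenvalues are listed in increasing order.

**Lemma 2 (Preconditioned Counting)** *Let $M,\widetilde M$ be symmetric $2S\times2S$ matrices with $\widetilde M$ known and $\|M-\widetilde M\|\le1$. Let $j\le S$, $0<\tau\le1$ and $0<\phi\le1/2$. With failure probability at most $\phi$, one can distinguish $\lambda_j(M)\ge0$ from $\lambda_j(M)\le-\tau$ using $O(j\tau^{-1/2}\log(S/\phi))$ products of $M$ with unit vectors. Each product may have error $(\tau\phi/S)^8$.*

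**Theorem 3 (Recovery of One Angle)** *Under Assumption 1, for $2\le j\le S$, the angle $\theta_j$ can be estimated to accuracy $\varepsilon$ with $O(\Phi_j\log^{5/4}S)$ queries.*

## 6 CONSEQUENCES FOR REWARD TRANSFER

Under Assumption 1, Theorems 1–3 and Corollary 1 give the following rates. The upper and lower bounds differ by a factor of $O(\log^{7/4}S)$.

| Target, to accuracy $\varepsilon$ | Gradients needed by DC-TSVD | Optimal number of gradients |
|---|---|---|
| Transfer angle $\theta_2$ | at least $2S(A-1)$ | $\widetilde\Theta(\min\{S,\ S^{1/4}\sqrt{H/\varepsilon}\})$ |
| Angle $\theta_j$, $2\le j\le S/2$ | at least $2S(A-1)$ | $\widetilde\Theta(\min\{S,\ L,\ \sqrt{jL}\})$ |
| All angles, or both spaces | at least $2S(A-1)$ | $\widetilde\Theta(\min\{S,\ S^{1/2}H/\varepsilon\})$ |

Anonymous (2026, Appendix I) proposes testing the separation $\Delta_2=\sin^2(\theta_2/2)$ against a threshold $\Delta_0$. Apply Theorems 1 and 3 with $\varepsilon$ of order $\sqrt{\Delta_0}$. For $\Delta_0\le10^{-5}$, distinguishing $\Delta_2\le\Delta_0$ from $\Delta_2\ge2\Delta_0$ then takes

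$$\widetilde\Theta\big(\min\{S,\ (H^2S/\Delta_0)^{1/4}\}\big)$$

accurate gradients.

# APPENDIX

## A PROOFS OF THE RESULTS IN SECTION 3

### A.1 Proof of Proposition 1

Write
$$(E-\gamma P)v=E(I-\gamma\bar P)v-\gamma(P-E\bar P)v .$$
The invertible substitution $x=\sqrt A(I-\gamma\bar P)v$ turns the right side into $Fx+Kx$.

Next, $E^\top(P-E\bar P)=0$ gives $F^\top K=0$. The matrix $(1-\gamma)(I-\gamma\bar P)^{-1}$ is stochastic. The rows of $P-E\bar P$ sum to zero and have $\ell_1$ norm at most 2. These facts give $K\mathbf 1=0$ and the row bound. Summing the squared row bound over $SA$ rows gives the Frobenius bound. ∎

### A.2 Proof of Lemma 1

Take $\zeta=\Lambda^{-C_0}$ and $t=\sqrt\zeta$. Each of $S$, $A$, $H$ and $1/\nu_{\min}$ is at most $\Lambda$. Since $\mu^{\mathcal B}_k$ is known, a query returns $\mu_P(r)$ up to error $\zeta$.

**Products with $K$.** Query $r=tEx$. The soft value differs from that of the zero reward, which is constant, by at most $t/(1-\gamma)$ in sup norm. Hence $\pi(a|s)\propto e^{b(s,a)}$ for some $b$ with $|b|\le tH$. By Jensen's inequality and Hoeffding's lemma,

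$$-\frac1A\sum_a\log\pi(a|s)=\log A+e(s),\qquad 0\le e(s)\le t^2H^2/2 .$$

By (1), $u=r-\log\pi$ lies in $\mathcal U_P$, so $(I-FF^\top)u=KF^\top u$. Here $F^\top u=\sqrt A\,(tx+(\log A)\mathbf 1+e)$. Both $r$ and $\log\mu-\log\pi$ lie in $\operatorname{im}F$, and $K\mathbf 1=0$. Therefore

$$-\frac{(I-FF^\top)\log\mu}{t\sqrt A}=Kx+\frac{Ke}{t},\qquad \frac{\|Ke\|}{t}\le tH^3\sqrt S .$$

For $tH\le1/2$, all entries of $\mu$ are at least $\nu_{\min}/(3A)$. The oracle error thus changes the left side by at most $\Lambda^C\zeta/t$.

**Products with $K^\top$.** Let $\bar\nu$ be the state marginal of $\mu_P(0)$, and let $\hat\nu$ be its estimate from the first query. Then $\|\hat\nu-\bar\nu\|_\infty\le\sqrt A\zeta$ and $\hat\nu\ge\nu_{\min}/2$. Put $z=(I-FF^\top)y$, so that $K^\top z=K^\top y$. For $t\le\nu_{\min}/(4A)$,

$$\pi(a|s)=1/A+t\,z(s,a)/\hat\nu(s)$$

is a positive policy. Query $r=\log\pi$. Then $v=0$ solves (1), so $\pi$ is optimal and

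$$\mu-\mu_P(0)=E(\nu-\bar\nu)/A+tz',\qquad z'(s,a):=z(s,a)\,\nu(s)/\hat\nu(s).$$

This vector is orthogonal to $\operatorname{im}(F+K)$, and $F^\top z'=0$. Hence

$$-(\nu-\bar\nu)/(t\sqrt A)=K^\top z' .$$

The flow equation gives $\nu-\bar\nu=\gamma\bar P^\top(\nu-\bar\nu)+\gamma tP^\top z'$. So $\|\nu-\bar\nu\|_1\le tH\|z'\|_1\le\Lambda^Ct$, and it follows that $\|z'-z\|\le\Lambda^C(t+\zeta)$. The left side of the last display is observed up to $\Lambda^C\zeta/t$.

In both cases the total error is at most $\Lambda^C\sqrt\zeta$, with $C$ independent of $C_0$. ∎

## B PROOFS OF THE RESULTS IN SECTION 4

In this appendix $\mu_k^{\mathcal B}=\mu_{P^k}(0)$, the occupancy of the uniform policy. It will not depend on any hidden quantity.

### B.1 A Family of Transition Laws

Fix $\chi\in\{-1,0,1\}^A$ with $\lfloor A/2\rfloor$ entries of each sign. Let $\omega=\|\chi\|/\sqrt A\ge\sqrt{2/3}$. Given a stochastic $\bar P$ and a matrix $\Psi$ with $\Psi\mathbf 1=0$ and $|\Psi|\le\bar P$ entrywise, define

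$$P(\cdot|s,a)=\bar P(\cdot|s)+\chi_a\Psi(s,\cdot).$$

By (3), $(Kx)(s,a)=\chi_a(Zx)(s)/\sqrt A$, where $Z=-\gamma\Psi(I-\gamma\bar P)^{-1}$.

Suppose two such laws satisfy $Z_0^\top Z_1=0$ and $Z_0Z_1^\top=0$. With $B_k=F+K_k$, we get $B_0^\top B_1=I$ and $B_k^\top B_k=I+\omega^2Z_k^\top Z_k$. The cosines of the principal angles are then the singular values of $(B_0^\top B_0)^{-1/2}(B_1^\top B_1)^{-1/2}$. The matrices $Z_0^\top Z_0$ and $Z_1^\top Z_1$ have product zero, so

$$\{\tan^2\theta_i\}_{i=1}^S\ \text{ is the spectrum of }\ \omega^2(Z_0^\top Z_0+Z_1^\top Z_1). \tag{4}$$

**Lemma 3 (Realization)** *Every $S\times S$ matrix $Z$ with $Z\mathbf 1=0$ and row $\ell_1$ norms at most $1/4$ arises from a law in this family.*

*Proof.* Choose a stochastic $T$ with $|Z|\le T/4$. Set $\bar P=\sum_{i\ge1}2^{-i}T^i$ and $\Psi=-Z(I-\gamma\bar P)/\gamma$. Then $\Psi\mathbf 1=0$. Since $\gamma\ge1/2$, we also have $|\Psi|\le\frac12T(I+\bar P)=\bar P$. ∎

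### B.2 The Hard Pair

Fix integers $1\le h\le S/4$ and $0\le z\le S/2$, and a number $\beta>0$. Let $b$ be the largest power of two not exceeding $S/(2h)$. Designate $h$ disjoint blocks of $b$ *sources*, and $h$ further pairs of *hubs* $l^+,l^-$. Define $V_{\rm s},V_{\rm h}\in\mathbb R^{S\times h}$ as follows. The columns of $V_{\rm s}$ are the normalized block indicators. The columns of $V_{\rm h}$ are $(e_{l^+}-e_{l^-})/\sqrt2$.

**The unknown law.** Let $W\in\mathbb R^{h\times h}$ have entries bounded by $\beta$ in absolute value. In $P^1$, every non-source state is absorbing. A source $s$ in block $i$ moves according to

$$P^1(l^\pm|s,a)=\frac1{2h}\Big(1\mp\frac{\chi_aW_{il}}{\beta}\Big).$$

Thus $\bar P$ does not depend on $W$, and $\Psi=-\frac{\sqrt{b/2}}{h\beta}V_{\rm s}WV_{\rm h}^\top$. Hubs are absorbing, so $V_{\rm h}^\top\bar P=V_{\rm h}^\top$. This gives

$$Z_1=\alpha V_{\rm s}WV_{\rm h}^\top,\qquad \alpha=\frac{H\sqrt{b/2}}{h\beta}\ge\frac{H\sqrt S}{\sqrt8\,h^{3/2}\beta}. \tag{5}$$

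**The known law.** Complete $V_{\rm s}$ to an orthogonal matrix $R_{\rm s}$, using Haar wavelets within each block and coordinate vectors elsewhere. There is one wavelet for each dyadic sub-block of size $2^l\ge2$, equal to $\pm2^{-l/2}$ on its two halves. A source lies in one sub-block of each size. So every row of $R_{\rm s}$ has $\ell_1$ norm at most

$$\max\Big\{1,\ b^{-1/2}+\sum_{l=1}^{\log_2b}2^{-l/2}\Big\}\le1+\sqrt2 .$$

Complete $V_{\rm h}$ to an orthogonal matrix $R_{\rm h}$, using normalized pair sums and coordinate vectors. Then $R=R_{\rm s}R_{\rm h}^\top$ is orthogonal and satisfies $RV_{\rm h}=V_{\rm s}$. Its rows have $\ell_1$ norm at most $\sqrt2(1+\sqrt2)<7/2$.

Mark $z$ non-hub states. Let $\Pi$ project orthogonally onto the vectors that vanish on marked states, agree within each hub pair, and sum to zero. It acts by zeroing the marked coordinates, averaging within pairs, and subtracting the mean over the unmarked states from those states. Its rows therefore have $\ell_1$ norm at most 2. Also $\Pi\mathbf 1=0$, $\Pi V_{\rm h}=0$ and $\operatorname{rank}\Pi=S-h-z-1$. By Lemma 3, some law $P^0$ has $Z_0=R\Pi/28$.

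Since $R^\top V_{\rm s}=V_{\rm h}$ and $\Pi V_{\rm h}=0$, both conditions for (4) hold. The tangents of the principal angles are thus

$$\underbrace{0,\dots,0}_{z+1},\qquad \omega\alpha\sigma_1(W),\dots,\omega\alpha\sigma_h(W),\qquad \underbrace{\omega/28,\dots,\omega/28}_{S-h-z-1}. \tag{6}$$

**Lemma 4 (Simulation)** *For every reward $r$, the vector $\mu_{P^1}(r)$ can be computed from one product with $W$ and one with $W^\top$.*

*Proof.* At absorbing states, the soft value and policy depend only on $r$. At a source $s$, the action values are $r(s,a)+\gamma(\bar Pv)(s)+\gamma\chi_a(\Psi v)(s)$. These involve $v$ only at hubs, so the product $W(V_{\rm h}^\top v)$ determines the whole policy.

No transition enters a source, so $\nu(s)=(1-\gamma)\nu_0(s)$ there. Put $y(s)=\sum_a\chi_a\mu(s,a)$ at sources and $y(s)=0$ elsewhere. The only unknown term in the flow equations of the absorbing states is $\Psi^\top y$. It is determined by $W^\top(V_{\rm s}^\top y)$. ∎

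### B.3 Hiding the Rank

Let $\mathcal W(h,m)$ be the law of $UG$. Here $U$ is a uniformly random $h\times m$ matrix with orthonormal columns, and $G$ is an independent $m\times h$ standard Gaussian matrix. The next lemma adapts the conditioning argument of Braverman et al. (2020) and the bidiagonal model of Silverstein (1985).

**Lemma 5 (Hidden Rank)** *Let $25\le m<h$. Suppose an algorithm makes at most $m/25$ adaptive products with $W$ or $W^\top$. Then its outputs under $\mathcal W(h,m)$ and $\mathcal W(h,m+1)$ are within total variation distance $0.15$.*

*Proof.* The law $\mathcal W(h,m)$ is invariant under left and right orthogonal multiplication. It is therefore determined by the law of its singular values, and hence invariant under transposition.

Fix a unit vector $x$. Choose an orthogonal $Q$, depending only on $Gx$, with $QGx=\xi e_1$ and $\xi=\|Gx\|$. The matrices $UQ^\top$ and $QG|_{x^\perp}$ are independent of each other and of $Gx$. They are uniform and standard Gaussian, respectively. Separating the first column of the former and the first row of the latter gives

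$$W=u(\xi x+g)^\top+W' .$$

Here $\xi^2\sim\chi^2_m$, $u$ is uniform on the sphere, and $g$ is standard Gaussian on $x^\perp$, all independent. Given these, $W'$ is a map from $x^\perp$ to $u^\perp$ with law $\mathcal W(h-1,m-1)$.

We give the algorithm the triple $(\xi,u,g)$, which determines $Wx$. By induction, after $i$ products, $W$ is a known matrix plus a map between known $(h-i)$-dimensional subspaces, with conditional law $\mathcal W(h-i,m-i)$. For the next product, project the query onto the domain of this map, normalize it, and reveal the new triple. If the projection is zero, use any unit vector in the domain. For a product with $W^\top$, transpose first.

Only the conditional law of $\xi$ depends on $m$. With $\psi$ the digamma function, the symmetrized Kullback–Leibler divergence between $\chi^2_d$ and $\chi^2_{d+1}$ is

$$\tfrac12\big[\psi(\tfrac{d+1}2)-\psi(\tfrac d2)\big]\le\tfrac12\big[\psi(\tfrac d2+1)-\psi(\tfrac d2)\big]=1/d .$$

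By the chain rule, $t\le m/25$ products give divergence at most $t/(m-t)\le1/24$. Pinsker's inequality bounds the distance by $\sqrt{1/48}<0.15$. ∎

### B.4 Proofs of Theorem 1 and Corollary 1

We use the following bound of Rudelson & Vershynin (2009). For an $a\times h$ standard Gaussian matrix with $a\le h$,
$$\Pr[\sigma_{\min}\le t(\sqrt h-\sqrt{a-1})]\le(Ct)^{h-a+1}+e^{-ch}.$$

For a small constant $c_1$, set

$$\beta=4\sqrt{\log S},\quad h=\lfloor c_1\Phi_j/\beta\rfloor,\quad p=\min\{j-1,\lfloor h/2\rfloor\},\quad z=j-1-p,\quad m=h-p .$$

Since $\Phi_j\ge S^{1/4}$, the integer $h$ is large when $S\ge S_0$. We have $h^2\le c_1\min\{j,h\}L/\beta$ and $p\ge\min\{j,h\}/3$. Therefore

$$h^2\le3c_1\,pL/\beta. \tag{7}$$

Draw $W$ from $\mathcal W(h,m)$ or from $\mathcal W(h,m+1)$. Given $U$, each entry of $W$ is a centered Gaussian of variance at most one. All entries are thus bounded by $\beta$ with probability at least $1-2h^2S^{-8}\ge0.99$.

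In the first case, (6) contains $z+1+p=j$ zeros, so $\theta_j=0$.

In the second case, (6) contains exactly $j-1$ zeros. With probability at least $0.97$, the smallest nonzero singular value of $W$ is at least $c_2(\sqrt h-\sqrt m)\ge c_2p/(2\sqrt h)$, for an absolute $c_2>0$. By (5) and (7),

$$\alpha\sigma_{m+1}(W)\ge\frac{c_2\,\varepsilon Lp}{2\sqrt8\,h^2\beta}\ge\frac{c_2\,\varepsilon}{6\sqrt8\,c_1}\ge4\varepsilon$$

once $c_1$ is small enough. Also $1/28\ge3.5\varepsilon$. Hence $\tan\theta_j\ge2.8\varepsilon$, and so $\theta_j>2\varepsilon$.

Now run a successful $n$-query algorithm through the formulas of Lemma 4, stopping it after $n$ queries if the instance is invalid. This uses at most $2n$ products. In each case it answers correctly with probability at least $0.95\cdot2/3$. Its two output laws are therefore more than $0.26$ apart. Lemma 5 forces $2n>m/25\ge h/50$, which proves Theorem 1.

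For Corollary 1, take $j=\lfloor S/2\rfloor$, so that $\Phi_j\ge\min\{S,L\}/2$. An estimate of $\theta_j$ to accuracy $\varepsilon$ solves the testing problem. By (2), estimates of both spaces to within $\varepsilon/2$ provide such an estimate. ∎

### B.5 Proof of Proposition 2

Let $P^0$ be independent of the action, so that $Z_0=0$. Define $P^1$ by

$$\bar P=\tfrac12\big(I+\mathbf 1\mathbf 1^\top/S\big),\qquad \Psi=\tfrac16\big(I-\mathbf 1\mathbf 1^\top/S\big).$$

Then $Z_1=-\gamma\Psi/(1-\gamma/2)$. By (4), $\tan\theta_2\ge\omega/9$, so $\theta_2>2\varepsilon$.

Suppose the algorithm makes at most $(S-2)/4$ queries on this instance. For each query to $P^1$, let $v_i$ be the soft value and let $y_i(s)=\sum_a\chi_a\mu_i(s,a)$. The subspace orthogonal to $\mathbf 1$ and to all $v_i,y_i$ has dimension at least $S/2$. A vertex of its intersection with $[-1,1]^S$ has at least $S/2$ coordinates equal to $\pm1$. Normalizing this vertex gives a unit vector $u$ with $\|u\|_\infty^2\le2/S$.

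Put $\Psi'=\Psi-uu^\top/6$. Then $\Psi'\mathbf 1=0$ and $|\Psi'|\le\frac16(I+3\cdot\mathbf 1\mathbf 1^\top/S)\le\bar P$, so $\Psi'$ defines a valid law. Since $\Psi'v_i=\Psi v_i$ and $\Psi'^\top y_i=\Psi^\top y_i$, every query has the same solution of (1) under both laws. But $\bar Pu=u/2$ and $\Psi'u=0$, so the new matrix $Z_1'$ annihilates both $\mathbf 1$ and $u$. Thus $\theta_2=0$ for the new law, and the algorithm errs on one of the two instances. ∎

## C PROOFS OF THE RESULTS IN SECTION 5

We take the exponent $a$ in Lemma 1 to be a sufficiently large absolute constant, so that every term $\Lambda^C\eta$ below is negligible.

### C.1 Proof of Proposition 3

**Sketch.** By Kashin (1977) and Garnaev & Gluskin (1984), there is a subspace of $\mathbb R^S$ of codimension $q$ on which

$$\|w\|\le\kappa\|w\|_1,\qquad \kappa=C\sqrt{\log(eS/q)/q}.$$

Let $\Omega_1\in\mathbb R^{S\times q}$ be an orthonormal basis of its complement. Splitting an arbitrary $w$ into its two components gives

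$$\|w\|\le\kappa\|w\|_1+(1+\kappa\sqrt S)\|\Omega_1^\top w\|. \tag{8}$$

Measure $K\Omega_1$. Choose a matrix $K'$ with row $\ell_1$ norms at most $2H/\sqrt A$ such that $K'\Omega_1$ matches the measurements entrywise within $\eta$. This is a linear feasibility problem, and $K$ is feasible. Applying (8) to each row of $R=K-K'$ yields

$$\|R\|_F\le\xi:=CH\sqrt{S\log S/q}.$$

**Deflate.** Draw a standard Gaussian $\Omega\in\mathbb R^{S\times4q}$. Compute $Y=R\Omega+\Xi$, where the error satisfies $\|\Xi\|\le\eta\|\Omega\|_F$. Let $V$ contain the top $q$ right singular vectors of $R$, and let $R_2=R(I-VV^\top)$. Then $\|R_2\|\le\xi/\sqrt q$.

We use two standard Gaussian bounds (Davidson & Szarek, 2001; Halko et al., 2011, Section 10). Each fails with probability at most $e^{-t^2/2}$:

$$\sigma_{\min}(V^\top\Omega)\ge\sqrt{4q}-\sqrt q-t,\qquad \|R_2\Omega\|\le\|R_2\|_F+(\sqrt{4q}+t)\|R_2\|.$$

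Take $t=\sqrt q/2$ in the first and $t=\sqrt q$ in the second. Markov's inequality gives $\|\Omega\|_F\le20S$ with probability at least $0.99$. All three bounds hold together with probability at least $0.98$.

On this event, $X=(V^\top\Omega)^+V^\top$ has norm at most $2/\sqrt q$ and satisfies $V^\top\Omega X=V^\top$. Hence

$$\|R-YX\|=\|R_2-R_2\Omega X-\Xi X\|\le9\xi/\sqrt q+\Lambda^C\eta .$$

Let $Q$ be an orthonormal basis of the range of $Y$. Then $\|(I-QQ^\top)R\|\le\|R-YX\|$. At most $4q$ transposed products give an estimate $\widehat C$ of $Q^\top R$. Output

$$\widetilde K=(I-FF^\top)(K'+Q\widehat C).$$

The projection fixes $K$, so it does not increase the error, which is at most $10\xi/\sqrt q$. Only the transposed products depend on earlier answers, so two batches suffice. ∎

### C.2 Proof of Theorem 2

Take $q=\max\{40,\lceil4C_1L\sqrt{\log S}\rceil\}$. If $q\le S$, apply Proposition 3 in both environments. Otherwise, measure all $S$ columns of each $K_k$ and apply $I-FF^\top$. Either way, $\|K_k-\widetilde K_k\|\le\varepsilon/4$ and $F^\top\widetilde K_k=0$.

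Since $\|(F+K_k)x\|\ge\|x\|$, every unit vector of $\mathcal U_{P^k}$ lies within $\varepsilon/4$ of the $S$-dimensional space $\operatorname{im}(F+\widetilde K_k)$. Thus $\theta_{\max}\le\arcsin(\varepsilon/4)\le\varepsilon/2$. Taking complements and applying (2) completes the proof. ∎

### C.3 Proof of Lemma 2

**Normalization.** Let $T=(\widetilde M^2+I)^{1/2}$. From $\|M-\widetilde M\|\le1$ we get $M^2\preceq2T^2$ and $T^2\preceq2M^2+3I\preceq3(|M|+I)^2$. Operator monotonicity of the square root gives

$$|M|\preceq\sqrt2\,T,\qquad T\preceq\sqrt3\,(|M|+I).$$

Therefore $N=T^{-1/2}MT^{-1/2}/\sqrt2$ has norm at most one.

If $\lambda_j(M)\ge0$, then $\lambda_j(N)\ge0$ by Sylvester's law of inertia. If $\lambda_j(M)\le-\tau$, then $w^\top Tw\le-(2\sqrt3/\tau)\,w^\top Mw$ on the span of the first $j$ eigenvectors of $M$. In that case $\lambda_j(N)\le-4g$, where $g=\tau/20$.

Since $\|T^{-1/2}\|\le1$, products with $N$ have error at most $\eta'=(\tau\phi/S)^8$.

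**Making the answers consistent.** Maintain orthonormal vectors $v_1,v_2,\dots$ and stored answers $a_1,a_2,\dots$. When a requested vector has a component outside the current span, normalize that component to $v_i$ and obtain $Nv_i+e_i$. For each $l<i$, overwrite the coordinate of this answer along $v_l$ by $\langle a_l,v_i\rangle$. Store the result as $a_i$, and answer all requests by linearity.

At the end, extend the $v_i$ to an orthonormal basis. Define a symmetric matrix $N'$ by letting $N'-N$ have $(l,i)$ entry $\langle e_i,v_l\rangle$ for $l\ge i$, where $e_i=0$ for unqueried directions. Then $N'v_i=a_i$ for every queried direction. The computation is thus exact for $N'$, and

$$\|N'-N\|\le2\sqrt S\,\eta'\le g/\kappa,\qquad \kappa:=4(S/\phi)^3 .$$

The argument below holds simultaneously for all symmetric $N'$ in this ball. It does not matter that $N'$ depends on the run.

**The test.** A rescaled Chebyshev polynomial $f$ of degree $O(g^{-1/2}\log\kappa)$ satisfies $|f|\le1$ on $[-g,2]$ and $f\ge4\kappa$ on $(-\infty,-2g]$. Draw a standard Gaussian $\Omega\in\mathbb R^{2S\times j}$. Report $\lambda_j(M)\le-\tau$ exactly when

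$$\sigma_j(f(N')\Omega)>\|\Omega\|.$$

Suppose $\lambda_j(N)\ge0$. Then $N'$ has fewer than $j$ eigenvalues below $-g$. For some unit vector $x$, the vector $\Omega x$ is orthogonal to the corresponding eigenvectors. So $\|f(N')\Omega x\|\le\|\Omega\|$, and the test is correct.

Suppose instead that $\lambda_j(N)\le-4g$. Let $V$ contain the first $j$ eigenvectors of $N$. The smallest singular value of the Gaussian matrix $V^\top\Omega$ is at least $j^{-1/2}$ times the least distance of a column from the span of the others. Each such distance is distributed as $|\mathcal N(0,1)|$. With probability at least $1-\phi$, we therefore have both $\sigma_j(V^\top\Omega)\ge\phi j^{-3/2}/2$ and $\|\Omega\|_F^2\le4Sj/\phi$. Together these give $\sigma_j(V^\top\Omega)\ge\|\Omega\|/\kappa$.

Let $\Pi'$ be the spectral projector of $N'$ for $(-\infty,-2g]$. The $\sin\Theta$ theorem of Davis & Kahan (1970), with spectral separation $2g$, gives

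$$\|V^\top(I-\Pi')\|\le\frac{\|N'-N\|}{2g}\le\frac1{2\kappa}.$$

For every unit vector $x$, it follows that

$$\|f(N')\Omega x\|\ge4\kappa\,\|V^\top\Pi'\Omega x\|\ge4\kappa\Big(\frac1\kappa-\frac1{2\kappa}\Big)\|\Omega\|=2\|\Omega\|.$$

The test is again correct. ∎

### C.4 Proof of Theorem 3

By Theorem 2, it suffices to achieve $O(q)$ queries for $q=\max\{40,\lceil\sqrt{jL}\log^{5/4}S\rceil\}$. We may assume $q\le S$, which implies $\log(1/\varepsilon)=O(\log S)$.

Apply Proposition 3 in both environments, and write $\rho=\rho_q$. If $\rho\le\varepsilon/4$, finish as in Appendix C.2. Otherwise $\rho\ge\delta:=\varepsilon/12$.

**Angles as generalized eigenvalues.** With $B_k=F+K_k$, put

$$X=\tfrac1{\sqrt2}\,[B_0,\,-B_1],\qquad Y=\operatorname{diag}(B_0,B_1).$$

Define $\widetilde X,\widetilde Y$ in the same way from the matrices $\widetilde K_k$. Then $\|X-\widetilde X\|\le\rho$, $\|Y-\widetilde Y\|\le\rho$ and $\|Yw\|\ge\|w\|$.

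Passing to orthonormal bases of the two PS Spaces shows that the generalized eigenvalues of $(X^\top X,Y^\top Y)$ are $(1\pm\cos\theta_i)/2$. The $j$-th smallest is $s^2$, where $s=\sin(\theta_j/2)$.

**One threshold.** For $\lambda\in[\delta,1]$, we distinguish $s\ge\lambda$ from $s\le\lambda-\delta$. Let $t=\delta/\lambda\le1$ and

$$Q=X^\top X-\lambda^2Y^\top Y,\qquad G=t(\widetilde X^\top\widetilde X+\lambda^2\widetilde Y^\top\widetilde Y)+\frac{4\rho^2}{t}I .$$

Define $\widetilde Q$ from $\widetilde X,\widetilde Y$ in the same way as $Q$. For every $w$,

$$\big|\|Xw\|^2-\|\widetilde Xw\|^2\big|\le2\rho\|\widetilde Xw\|\|w\|+\rho^2\|w\|^2\le t\|\widetilde Xw\|^2+\frac{2\rho^2}{t}\|w\|^2,$$

and the same holds for $Y$. Hence $-G\preceq Q-\widetilde Q\preceq G$. The matrices $M=G^{-1/2}QG^{-1/2}$ and $\widetilde M=G^{-1/2}\widetilde QG^{-1/2}$ therefore satisfy $\|M-\widetilde M\|\le1$.

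If $s\ge\lambda$, then $Q$ has fewer than $j$ negative eigenvalues, so $\lambda_j(M)\ge0$.

If $s\le\lambda-\delta$, there is a $j$-dimensional subspace on which $\|Xw\|\le(\lambda-\delta)\|Yw\|$. On that subspace,

$$w^\top Qw\le-\lambda\delta\|Yw\|^2,\qquad w^\top Gw\le\Big(4t\lambda^2+\frac{8\rho^2}{t}\Big)\|Yw\|^2\le12\lambda\delta\,\frac{\rho^2}{\delta^2}\,\|Yw\|^2 .$$

Thus $\lambda_j(M)\le-\tau$ with $\tau=\delta^2/(12\rho^2)$.

One product with $M$ takes four products with the matrices $K_k$ and $K_k^\top$. Its error is at most $\Lambda^C\eta$, because $\|G^{-1/2}\|\le1/\delta$ and $\|B_k\|\le1+2H\sqrt S$. Lemma 2 therefore decides the threshold question with $O(j(\rho/\varepsilon)\log(S/\phi))$ queries.

**Bisection.** Maintain an interval containing $s$, initially $[0,1]$. While its length exceeds $4\delta$, test its midpoint $\lambda$. A correct test certifies either $s<\lambda$ or $s>\lambda-\delta$, so the length shrinks to at most $3/4$ of its value. There are $O(\log S)$ tests. Choose $\phi=c/\log S$ so that all are correct with probability at least $0.9$.

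The final lower endpoint $\hat s$ satisfies $s-4\delta\le\hat s\le s\le1/\sqrt2$. Consequently,

$$|2\arcsin\hat s-\theta_j|\le8\sqrt2\,\delta\le\varepsilon .$$

The overall success probability is at least $0.86$, and the number of queries is

$$O\Big(q+\frac{j\rho}{\varepsilon}\log^2S\Big)=O\Big(q+\frac{jL\log^{5/2}S}{q}\Big)=O(q).\qquad∎$$

## D LIMITATIONS AND FUTURE WORK

Our bounds count gradient evaluations. They do not count the transitions or arithmetic needed to compute a gradient. The upper bounds require chosen rewards, known reward coordinates and inverse-polynomial precision, with exact arithmetic inside the algorithm. They do not cover a fixed Monte Carlo budget per gradient. The lower bounds do not cover learners that also inspect sampled transitions.

The rates are worst-case. Ignoring logarithms, they fall below $S$ when $S\gg(H/\varepsilon)^{2/3}$ for the transfer angle, and when $S\gg(H/\varepsilon)^2$ for the spaces. We have not run experiments.

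Three questions remain open: the exact powers of $\log S$, the complexity of a single angle with index close to $S$, and the number of adaptive rounds needed to reach the fourth-root rate.
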